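# Recovering the intention-to-treat effect against placebo from an active-controlled trial alone: The role of drug half-lives

Claude

*Autonomous unpublished manuscript*

**Abstract:** An active-controlled trial has no placebo arm, so effects against placebo are usually imported from historical trials. We show that a blinded trial with recorded dosing histories can supply them itself. Each participant may have her own unknown pharmacokinetics and concentration–response curves. These, and her time-varying background risk, may depend arbitrarily on her adherence. Drug effects are assumed additive within a participant, and adherence must fluctuate. We prove that the intention-to-treat (ITT) effects against placebo can be estimated consistently, as the numbers of events and dosing periods grow, if and only if the two drugs' sets of possible half-lives are disjoint. The result covers recurrent events and rare first events. The estimator uses no external data and no fitted adherence model. For graded doses, under smoothness and washout conditions, we also find the minimax exponent in the number of events. The rate is parametric for known half-lives and a slower, explicit power for half-lives known only to lie in two disjoint intervals.

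## 1 Introduction

### 1.1 HPTN 084 and the missing placebo arm

HPTN 084 compared long-acting cabotegravir with daily oral TDF/FTC for HIV prevention. It was double-blind and had no placebo arm. The effect of each drug against placebo is nevertheless needed for non-inferiority margins and for judging public health value.

He, Gao, Dukes, Delany-Moretlwe and Zhang (2023) estimate it from a historical placebo-controlled trial. They factor the conditional ITT effect into a treatment effect and a compliance term. This takes a no-interaction assumption on unmeasured confounders and an assumption that the treatment effect carries over between trials. They list time-varying adherence with time-to-event endpoints as an open direction. We show that in this longitudinal setting the historical trial and both assumptions can be replaced by information inside the active-controlled trial.

### 1.2 Blinding; missed doses; half-lives

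Comparing adherent with non-adherent periods is confounded, since people may take pills exactly when they are at risk. If blinding makes behavior the same in both arms, comparing the *arms* at a given dosing history removes this confounding. What remains is a difference $F_1-F_2$ of two drug effects.

The two terms remember a missed dose for different lengths of time. Let $a_j$ be the dose taken $j$ periods ago, and suppose $F_z(a)=f_z(\sum_j a_j\rho_z^j)$. Writing $\partial_j=\partial/\partial a_j$,

$$
(\partial_1-\rho_2\partial_0)(F_1-F_2)=(\rho_1-\rho_2)\,\partial_0F_1 .
$$

So when $\rho_1\ne\rho_2$, the contrast between two active arms reveals the slope of each drug's own curve.

This calculation assumes that the $\rho_z$ are known and that everyone has the same $f_z$. In reality both vary between people and may be related to adherence. Our task is to remove these restrictions.

### 1.3 Existing approaches; related literature; limitations

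Most methods bring in outside information. Examples are historical trials (Zhang, 2009; He et al., 2023), external controls with proxies for confounders (Song et al., 2026), calibrated recency assays (Gao et al., 2021), and an externally estimated adherence–efficacy curve (Glidden et al., 2021).

The closest work within a single trial is by Robins (1998) and Fischer et al. (2011). They fit parametric structural models to trials of two active treatments, and the latter obtain identification from baseline covariates that predict adherence differently in the two arms. Ying and Tchetgen Tchetgen (2023) and Wang, Chan and Gao (2026) treat time-varying adherence and survival with randomization as an instrument, under structural and hidden Markov models respectively.

Treating blinded adherence as a participant's trait goes back to Efron and Feldman (1991). Viewing dosing lapses as natural experiments is due to Urquhart and de Klerk (1998). Self-controlled designs (Farrington, 1995) also use variation within a person, but need assumptions on how background risk varies with exposure. To our knowledge, none of this work identifies effects against placebo from a difference in half-lives.

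### 1.4 Our contribution

Theorem 1 gives a necessary and sufficient condition for a blinded active-controlled trial to recover its own effects against placebo. It allows arbitrary unmeasured effect modifiers and arbitrary time-varying confounding. Theorem 2 gives the statistical price of not knowing the half-lives.

The main device is a set of weights that balances each participant's own dosing history. Balance holds simultaneously for every admissible pair of drug effects, so her particular pair never has to be estimated. The weights use only past and current doses, so they remain available when follow-up ends at the event.

We draw on minimax linear estimation (Donoho, 1994; Hirshberg and Wager, 2021), exponential weights (Freund and Schapire, 1997), and interleaving for delayed feedback (Weinberger and Ordentlich, 2002). The exponent in Theorem 2 comes from Walsh's (1938) theory of approximation by bounded analytic functions. Polyanskiy and Wu (2019) use related complex-analytic methods for minimax problems.

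## 2 Notation and framework

### 2.1 Potential outcomes

There are $n$ independent, identically distributed participants and $T$ dosing periods. Assignment is $Z=1$ (active control) or $Z=2$ (experimental drug). The value $z=0$ denotes placebo, which nobody receives.

Let $D_t\in\mathcal D$ be the fraction of the blinded dose taken in period $t$, where $\mathcal D=[0,1]$ or $\{0,1\}$. The dosing history is

$$
H_t=(D_t,D_{t-1},\dots,D_1,0,0,\dots)\in\mathcal A=\mathcal D^{\{0,1,2,\dots\}},
$$

and $\mathcal G_t=\sigma(D_1,\dots,D_t)$. Let $Y_t(z)$ be the potential number of events in period $t$. We consider two endpoints.

- **Recurrent events** ($\iota=0$). We observe $Z$ and all $(D_t,Y_t(Z))$. The outcome is $Y(z)=\sum_tY_t(z)$.
- **First event** ($\iota=1$). Observation of doses and events stops at $\tau=\tau(Z)$, where $\tau(z)=\min\{t:Y_t(z)>0\}$. The outcome is $Y(z)=1\{\tau(z)\le T\}$. Later doses are those the participant would have taken had she stayed event-free.

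### 2.2 Estimands

The targets are $ITT_z=\mathbb E[Y(z)-Y(0)]$ for $z=1,2$. Randomization identifies $ITT_2-ITT_1$, so we study $ITT_1$.

### 2.3 Drug action

A compartment that retains a fraction $\rho$ of its content each period has half-life $\log 2/\log(1/\rho)$. After history $a$, its concentration relative to steady state is

$$
c_a(\rho)=(1-\rho)\sum_{j\ge0}a_j\rho^j .
$$

Let $K_z\subset(0,1)$ be a known, nonempty compact set containing the possible values of $\rho$ for drug $z$. Put $K=K_1\cup K_2$ and $\beta=\max K$.

For a signed measure $\mu$ on $K_z$ of total variation at most one, define the exposure $\ell_\mu(a)=\int c_a\,d\mu$. This allows any number of compartments, and negative weights allow an absorption phase. Let $\mathcal F_z$ be the set of functions $f\circ\ell_\mu$, where the curve $f$ is 1-Lipschitz on $[-1,1]$ and $f(0)=0$. We work in either of two settings.

- **Graded doses.** $\mathcal D=[0,1]$, with no further restriction on $f$.
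- **Take-or-skip doses.** $\mathcal D=\{0,1\}$, and $f$ extends holomorphically to the open $r_0$-neighborhood of $[-1,1]$ with modulus at most $C_0$. Here $r_0\in(0,1]$ and $C_0\ge2$ are fixed. Suitably scaled Emax and logistic curves are examples.

Give $\mathcal A$ the product topology. Then $\mathcal F_z$ is a continuous image in $C(\mathcal A)$ of the compact set of pairs $(f,\mu)$, with the weak* topology for $\mu$. Its closed convex hull $\overline{\mathcal F}_z$ is therefore compact and consists of mixtures of functions $f\circ\ell_\mu$. It is also symmetric under $F\mapsto-F$. Every member satisfies

$$
F(0)=0,\qquad |F|\le1,\qquad |F(a)-F(a')|\le\sup_{K_z}|c_a-c_{a'}|. \tag{1}
$$

For a pair $F=(F_1,F_2)$, write $\Delta_F=F_1-F_2$.

## 3 Identification assumptions; when the trial suffices

### 3.1 Blinding and additivity within a participant

Each participant has background risks $\lambda_1,\dots,\lambda_T$ and drug effects $F_z\in\overline{\mathcal F}_z$, all unobserved. Let $U=(D_1,\dots,D_T,\lambda_1,\dots,\lambda_T,F_1,F_2)$.

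**Assumption 1 (Blinding and randomization).** $U$ is unaffected by assignment. $Z$ is uniform on $\{1,2\}$ and independent of $U$ and the potential outcomes.

**Assumption 2 (Additivity within a participant).** For each $z\in\{0,1,2\}$, given $U$, the counts $Y_t(z)$ are independent Poisson variables with means

$$
\frac hT\{\lambda_t+F_z(H_t)\}.
$$

Here $F_0=0$, $h\in(0,1]$, and the terms in braces lie in $[0,2]$.

Thus $h$ is the scale of a participant's cumulative risk, and $nh$ is the scale of the number of events. Apart from the stated ranges, the conditional law of $(\lambda_1,\dots,\lambda_T,F_1,F_2)$ given the doses is unrestricted. For example, those who benefit most may adhere best, and risk may rise and fall with each dose. A personal frailty that multiplies both risk and drug effect is also allowed.

### 3.2 Fluctuating adherence

**Assumption 3 (Positivity).** For a fixed $\eta\in(0,1]$, the conditional law of $D_t$ given $\mathcal G_{t-1}$ is at least $\eta$ times the uniform law on $\mathcal D$.

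This condition involves adherence alone. It does not condition on risk or on effect modifiers.

### 3.3 A necessary and sufficient condition

Define the minimax risk on the scale of the event rate,

$$
\mathcal R=\inf_{\widehat{ITT}}\ \sup\ h^{-1}\,\mathbb E\big|\widehat{ITT}-ITT_1\big| ,
$$

where the supremum is over all laws satisfying the assumptions in force.

**Theorem 1.** *Let Assumptions 1–3 hold, with either dose setting and either endpoint.*

*(a) If $K_1\cap K_2=\emptyset$, then $\mathcal R\to0$ whenever $nh\to\infty$, $T\to\infty$ and $\iota h\to0$.*

*(b) If $K_1\cap K_2\neq\emptyset$, then $\mathcal R\ge c>0$ for all $n$, $T$ and $h$.*

The difference in arm means estimates $ITT_2-ITT_1$ with error $O((nh)^{-1/2})$ on this scale. Hence (a) and the upper bounds below also hold for $ITT_2$.

For take-or-skip doses, analyticity cannot simply be dropped. If $\rho_1,\rho_2<1/2$, the last dose $a_0$ is a smooth function of either concentration, so the two drugs can have identical nonzero effects.

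## 4 Estimation and minimax rates

### 4.1 Balancing within a participant

Let $0<\varepsilon\le1\le W$ and let $m\ge 1$ be an integer. Call the model **$(\varepsilon,W,m)$-stable** if, for every $t\ge m$, the conditional law $P_t$ of $H_t$ given $\mathcal G_{t-m}$ almost surely satisfies

$$
\int F_1\,dP_t\le\varepsilon+W\|\Delta_F\|_{L^2(P_t)}\qquad\text{for all }F\in\overline{\mathcal F}_1\times\overline{\mathcal F}_2 . \tag{2}
$$

Choose a set $\mathcal N\subset\mathcal F_1\times\mathcal F_2$ of $J$ pairs that approximates both components of every pair in $\mathcal F_1\times\mathcal F_2$ within $\varepsilon/W$ in supremum norm. Put $\gamma=\varepsilon/W^2$. Separately for each participant, define recursively

$$
\pi_t(F)\propto\exp\Big\{\frac{\gamma}{32}\sum_{s<t,\ s\equiv t\ (\mathrm{mod}\ m)}g_s(F)\Big\}\quad(F\in\mathcal N),\qquad G_t=\sum_{F\in\mathcal N}\pi_t(F)F,
$$

$$
w_t=\Delta_{G_t}(H_t)/\gamma,\qquad g_t(F)=F_1(H_t)-w_t\Delta_F(H_t).
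$$

Here $g_t(F)$ is the error made by using the weighted contrast in place of the control's effect. The recursion concentrates on the pairs for which past errors have been largest.

Let $\widetilde Y_t=Y_t(Z)$ for recurrent events and $\widetilde Y_t=1\{\tau=t\}$ for a first event. The estimator is

$$
\widehat{ITT}=\frac2n\sum_{i=1}^n(3-2Z_i)\sum_{t=1}^Tw_{it}\widetilde Y_{it}. \tag{3}
$$

It needs the dosing histories only of participants who have an event.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, the model is $(\varepsilon,W,m)$-stable, and $T\ge m\log(eJ)W^2/\varepsilon^2$. Then*

$$
\mathbb E\sup_{F\in\overline{\mathcal F}_1\times\overline{\mathcal F}_2}\Big|\frac1T\sum_tg_t(F)\Big|\le41\varepsilon,\qquad \mathbb E\,\frac1T\sum_tw_t^2\le164W^2, \tag{4}
$$

*and, for a universal constant $C$,*

$$
h^{-1}\mathbb E|\widehat{ITT}-ITT_1|\le C\big[\varepsilon+W\{(nh)^{-1/2}+\iota h\}\big]. \tag{5}
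$$

The supremum in (4) is inside the expectation. This is why a participant's drug effects may depend on her entire dosing path.

### 4.2 The price of unknown half-lives

For rates we use graded doses and strengthen Assumption 3.

**Assumption 4 (Smooth adherence; washout).** Fix $\Lambda\ge0$, an integer $L\ge1$, and $b\in(0,1)$.

1. The doses have a positive joint density $p$ on $[0,1]^T$ with $|\log p(d)-\log p(d')|\le\Lambda\|d-d'\|_1$.
2. $\mathcal F_1$ is restricted, before taking its convex hull, to functions that vanish whenever $a_0,\dots,a_{L-1}\le b$.

The first condition is preserved under mixing, so it permits latent adherence types and hidden states. The second says that the control has no effect after a run of low doses. The experimental drug need not wash out.

Suppose $K_1$ and $K_2$ are disjoint intervals of positive length. Let $u(x)$ be the probability that planar Brownian motion started at $x$ reaches the unit circle before $K$. Define

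$$
\omega=\max\{u(x):x\text{ lies between }K_1\text{ and }K_2\}\in(0,1).
$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and put $\delta=(nh)^{-1/2}+T^{-1/3}+\iota h$.*

*(a) If $K_1$ and $K_2$ are disjoint finite sets, then $\mathcal R\le C\delta$.*

*(b) If they are disjoint intervals of positive length, then for every $\xi\in(0,\omega)$ there are positive constants $c,C,T_0$ such that, for $nh\ge1$ and $T\ge T_0$,*

$$
c\,(nh)^{-(\omega+\xi)/2}\le\mathcal R\le C\,\delta^{\omega-\xi}.
$$

*In particular, $\mathcal R=(nh)^{-\omega/2+o(1)}$ when $nh\to\infty$, $T\ge(nh)^{3/2}$ and $\iota h\le(nh)^{-1/2}$.*

*The upper bounds are attained by (3). The constants depend only on $K_1,K_2,\Lambda,L,b$ and $\xi$.*

The lower bound uses independent uniform doses and effects common to all participants. So in the last regime, neither unknown adherence nor arbitrary effect heterogeneity changes the exponent.

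If the gap between the intervals is $(\rho_-,\rho_+)$, then

$$
\omega\ge\frac4\pi\arctan\sqrt q-1,\qquad q=\frac{(1-\rho_-)(1+\rho_+)}{(1+\rho_-)(1-\rho_+)} . \tag{6}
$$

For half-lives that are long relative to a period, $q$ is about the ratio of the two half-lives bordering the gap. The bound is about $0.61$ for $q=10$ and $0.82$ for $q=50$.

### 4.3 Extensions

If drug effects are common to all participants, first events need not be rare.

**Proposition 2.** *Let Assumptions 1–3 hold with $K_1\cap K_2=\emptyset$ and nonrandom $F_1,F_2$. There is a sequence $e_T\to0$, depending only on the function classes, with the following property. Any two such models with the same $h$ and the same law of first-event data have placebo survival curves within a factor $\exp(he_T)$ at every time.*

The same proof covers common *multiplicative* effects on recurrent events, with means $(h/T)\lambda_te^{F_z(H_t)}$ and bounded $\lambda_t>0$. The log ratio of the arms' mean counts given the history is then $\Delta_F$. The placebo mean is $\mathbb E[\sum_tY_t(1)e^{-F_1(H_t)}]$.

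In a double-dummy trial, adherence to the two products may be recorded separately. If Assumption 3 holds for the pair of doses on $\mathcal D^2$, Theorem 1(a) needs no condition on the half-lives. Indeed, $F_1(a)=F_2(a')$ for all $a,a'$ forces both functions to vanish, and this replaces Lemma 1 below. The setting we treat, with a single dosing record, is the harder one.

## 5 Discussion

Constancy concerns a different trial in a different population. Our assumptions concern behavior and pharmacology in the trial at hand. They are not weaker in every respect.

- Side effects can make adherence differ between arms, and recurrent events can alter later adherence. Assumptions 1 and 2 exclude both.
- Each participant's drug effect must be additive and depend on time only through her dosing history.
- Assumption 3 excludes a subpopulation that never misses a dose.
- Disjointness must hold for every compartment that contributes to the effect.

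We have not analyzed trial data and do not claim that HPTN 084 meets these conditions. The set $\mathcal N$ is very large, so (3) establishes what is statistically possible and is not yet a practical algorithm. We also do not know whether the terms $T^{-1/3}$ and $\iota h$ in Theorem 2 are sharp.

The results do suggest a design principle. When a long-acting drug is compared with a short-acting one, detailed dosing records in both arms carry information about the missing placebo arm.

## Appendix A. Proof of Proposition 1

We have $|w_t|\le2/\gamma$. Hence $|g_t(F)|\le1+2|w_t|\le5/\gamma$ and $g_t(F)^2\le2+8w_t^2$.

Within one residue class modulo $m$, the logarithms of $\sum_F\pi_t(F)e^{\gamma g_t(F)/32}$ telescope. Apply $e^x\le1+x+x^2$ for $|x|\le1$, and sum over the classes. For each $F\in\mathcal N$ this gives

$$
\sum_tg_t(F)\le\frac{32m\log J}{\gamma}+\sum_t\Big\{g_t(G_t)+\frac\gamma{16}+\frac{\gamma w_t^2}4\Big\}.
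$$

By construction, $g_t(G_t)=G_{t,1}(H_t)-\gamma w_t^2$. Replacing a pair in $\mathcal F_1\times\mathcal F_2$ by its approximation in $\mathcal N$ changes $g_t$ by at most

$$
(\varepsilon/W)(1+2|w_t|)\le5\varepsilon+\gamma w_t^2/4 .
$$

Since $g_t$ is linear in $F$, the resulting bound extends to the closed convex hull. By symmetry it also bounds absolute values. Thus, on every dosing path,

$$
\sup_F\Big|\frac1T\sum_tg_t(F)\Big|+\frac{\gamma}{4T}\sum_tw_t^2\le 6\varepsilon+\frac{32m\log J}{\gamma T}+\frac1T\sum_t\Big\{G_{t,1}(H_t)-\frac{\Delta_{G_t}(H_t)^2}{4\gamma}\Big\}.
$$

For $t\ge m$, the pair $G_t$ is $\mathcal G_{t-m}$-measurable and lies in the convex hull. By (2), the term in braces has conditional mean at most

$$
\sup_x\{\varepsilon+Wx-x^2/(4\gamma)\}=2\varepsilon .
$$

For $t<m$ the term is at most one. The right side therefore has expectation at most $8\varepsilon+33m\log(eJ)/(\gamma T)\le41\varepsilon$. This proves (4).

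Put $r_t(z)=\lambda_t+F_z(H_t)$. Given $U$ and $Z=z$, the mean of $\widetilde Y_t$ is $hr_t(z)/T$ for recurrent events. For a first event it lies between $e^{-2h}hr_t(z)/T$ and $hr_t(z)/T$. In both cases it is within $4\iota h^2/T$ of $hr_t(z)/T$.

The weights are functions of $U$, so $\lambda_t$ cancels between the arms. With $F$ the participant's own pair,

$$
h^{-1}\big|\mathbb E\widehat{ITT}-ITT_1\big|\le\mathbb E\Big|\frac1T\sum_tg_t(F)\Big|+8\iota h\Big(1+\mathbb E\frac1T\sum_t|w_t|\Big).
$$

For either endpoint,

$$
\mathbb E\Big(\sum_tw_t\widetilde Y_t\Big)^2\le(2h+4h^2)\,\mathbb E\frac1T\sum_tw_t^2 .
$$

So the variance of (3) is at most $CW^2h/n$. Together with (4), this gives (5). ∎

## Appendix B. Proofs of Theorem 1 and Proposition 2

Identify $v\in\mathbb R^m$ with the polynomial $v(x)=\sum_{j<m}v_jx^j$. For graded doses, $F\in\overline{\mathcal F}_z$ is Lipschitz in its first $m$ coordinates. By (1), at each point of differentiability,

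$$
|v\cdot\nabla F|\le\sup_{K_z}|v| . \tag{7}
$$

**Lemma 1.** *If $K_1\cap K_2=\emptyset$, then $\overline{\mathcal F}_1\cap\overline{\mathcal F}_2=\{0\}$.*

*Proof.* Let $F$ belong to both classes.

*Graded doses.* By Weierstrass's theorem, choose a polynomial $Q$ within $\varepsilon$ of $1_{K_1}$ on $K$. Write $x^i=x^iQ+x^i(1-Q)$. Apply (7) with $z=2$ to the first term and with $z=1$ to the second. For every $m>i+\deg Q$, this gives $|\partial_iF|\le2\varepsilon$ almost everywhere on $[0,1]^m\times\{0\}$.

As $\varepsilon$ is arbitrary, $F$ is constant in each coordinate on finitely supported histories. These are dense and $F(0)=0$, so $F=0$.

*Take-or-skip doses.* For $z=1,2$, write $F(a)=E_z f(\ell_\mu(a))$, where $E_z$ averages over pairs $(f,\mu)$ with $\mu$ supported on $K_z$. Put $k(\zeta)=\int(1-\rho)\rho^\zeta d\mu(\rho)$, so that $|k(\zeta)|\le\beta^{\operatorname{Re}\zeta}$ for $\operatorname{Re}\zeta\ge0$.

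Fix $p\ge1$ and an integer $M$ with $p\beta^M\le r_0/2$. Let $a^M$ have ones exactly at the even lags above $M$. For distinct such lags $j_1,\dots,j_p$, define

$$
\Phi_z(\zeta_1,\dots,\zeta_p)=E_zf\Big(\ell_\mu(a^M)-\sum_ik(j_i)+\sum_ik(\zeta_i)\Big).
$$

These functions are bounded and holomorphic on $\{\operatorname{Re}\zeta_i>M\text{ for all }i\}$. At distinct odd integers, both equal $F$ at the history obtained by moving $p$ doses to those lags.

A bounded holomorphic function on a right half-plane that vanishes at all large odd integers is zero, by the Blaschke condition. Applying this to one variable at a time gives $\Phi_1=\Phi_2$.

Differentiate once in each variable at $(j_1,\dots,j_p)$. The finite signed measures

$$
\nu_z=E_z\big[f^{(p)}(\ell_\mu(a^M))\,\mu^{\otimes p}\big]
$$

then give the same integral to $\prod_i(1-\rho_i)\rho_i^{j_i}\log\rho_i$. The factor $(1-\rho)\log\rho$ does not vanish on $K$. Also, the even powers above any fixed degree span a dense subspace of $C(K)$. Working again one variable at a time, we obtain $\nu_1=\nu_2$. Their supports are disjoint, so both measures vanish.

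Integrate $\prod_ic_a(\rho_i)$ against $\nu_1$ and let $M\to\infty$. This gives $E_1[f^{(p)}(0)\ell_\mu(a)^p]=0$ for every $p\ge1$. The function $s\mapsto E_1f(s\ell_\mu(a))$ is holomorphic near $[0,1]$, and all its Taylor coefficients at zero vanish. Its value at $s=1$ is $F(a)$, so $F(a)=0$. ∎

**Proof of Theorem 1(a).** Fix $\varepsilon\in(0,1]$. By Lemma 1 and compactness, there is $\theta\in(0,1]$ such that

$$
\|F_1\|_\infty\ge\varepsilon\quad\Longrightarrow\quad\|\Delta_F\|_\infty\ge3\theta . \tag{8}
$$

Choose $m$ with $\beta^m\le\theta/4$. Suppose $\|F_1\|_\infty\ge\varepsilon$, and let $a$ maximize $|\Delta_F|$. By (1), $|\Delta_F|\ge2\theta$ at every history whose first $m$ coordinates are within $\theta/4$ of those of $a$. By Assumption 3, this set has $P_t$-probability at least $(\eta\theta/4)^m$.

Hence (2) holds with a finite $W$ that does not depend on $T$ or on the law of $U$. It holds trivially when $\|F_1\|_\infty<\varepsilon$. Proposition 1 now gives $\limsup\mathcal R\le C\varepsilon$, and $\varepsilon$ was arbitrary. ∎

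**Two models for the lower bounds.** Take independent uniform doses and nonnegative functions $\phi_z\in\mathcal F_z$.

- In model 0, $\lambda_t=1$ and $F_1=F_2=0$.
- In model 1, $\lambda_t=1+\phi_1(H_t)$ and $F_z=-\phi_z$.

Both satisfy the assumptions. In model 1, the two arms have rates $1$ and $1+\phi_1(H_t)-\phi_2(H_t)$. In model 0, $ITT_1=0$. In model 1, for either endpoint,

$$
|ITT_1|\ge e^{-2}h\,\mathbb E\frac1T\sum_t\phi_1(H_t). \tag{9}
$$

**Proof of Theorem 1(b).** For $\rho\in K_1\cap K_2$, take $\phi_1(a)=\phi_2(a)=c_a(\rho)$. The two models have the same observed law, and the right side of (9) is at least $e^{-2}h(1-\rho)/2$. ∎

**Proof of Proposition 2.** Let $\sigma_{z,t}$ be the subprobability law of $(D_1,\dots,D_t)$ on $\{\tau(z)>t\}$. It is observed for $z=1,2$. Because the effects are nonrandom,

$$
d\sigma_{z,t}=\exp\Big\{-\frac hT\sum_{s\le t}F_z(H_s)\Big\}\,d\sigma_{0,t}. \tag{10}
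$$

By positivity and continuity, the ratios $d\sigma_{1,t}/d\sigma_{2,t}$ at $t=T-1$ and $t=T$ determine $\Delta_F$ on all histories of length $T$.

If $F$ and $F'$ give the same observed law, then $(F-F')/2$ lies in $\overline{\mathcal F}_1\times\overline{\mathcal F}_2$. Its contrast vanishes on those histories, so by (1) the contrast has supremum norm at most $2\beta^T$. By (8), $\|F_1-F_1'\|_\infty\le e_T$ for a sequence $e_T\to0$. Solving (10) with $z=1$ for $\sigma_{0,t}$ and taking total masses proves the claim. ∎

## Appendix C. Upper bounds in Theorem 2

### C.1 From approximation to stability

**Lemma 2.** *Let Assumption 4 hold and $m\ge\max(L,2)$. Suppose a linear map $v\mapsto r$ on $\mathbb R^m$ has matrix entries bounded in absolute value by $M\ge1$, and*

$$
\sup_{K_1}|r-v|+\sup_{K_2}|r|\le\varepsilon\qquad\text{for all }v\in[-1,1]^m .
$$

*Then (2) holds with $W=Cm^3M$, where $C$ depends only on $\Lambda,L,b$.*

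*Proof.* Condition on $\mathcal G_{t-m}$. The latest $m$ doses $A=(A_0,\dots,A_{m-1})$ have a density $p$ whose logarithm is $\Lambda$-Lipschitz in the $\ell^1$ norm. This is because marginalizing and conditioning preserve that property. Regard $F_1$ and $\Delta=\Delta_F$ as functions of these $m$ coordinates.

Let $V$ be independent and uniform on $[0,1]^m$. For $0\le s\le1$, put

$$
X_j(s)=(1-\alpha_js)A_j+\alpha_j'sV_j,\qquad(\alpha_j,\alpha_j')=\begin{cases}(1-b/2,\ b/2),&j<L,\\(1/m,\ 1/m),&j\ge L.\end{cases}
$$

The path stays in the cube and has constant velocity $v\in[-1,1]^m$. By washout, $F_1(X(1))=0$. Each $X(s)$ has a density, so Rademacher's theorem and Fubini's theorem give

$$
\mathbb EF_1(A)=-\int_0^1\mathbb E[v\cdot\nabla F_1(X(s))]\,ds .
$$

Let $r$ be the image of $v$. We have $v\cdot\nabla F_1-r\cdot\nabla\Delta=(v-r)\cdot\nabla F_1+r\cdot\nabla F_2$. By (7), replacing the integrand by $r\cdot\nabla\Delta$ costs at most $\varepsilon$.

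Now integrate $\mathbb E[r_j\partial_j\Delta(X(s))]$ by parts in $A_j$. We use the bounds

$$
|r_j|\le mM,\qquad |\partial r_j/\partial A_j|\le M,\qquad |\partial_jp|\le\Lambda p,\qquad 1-\alpha_js\ge b/2 .
$$

Changing one coordinate changes $p$ by at most a factor $e^\Lambda$. Therefore

$$
\big|\mathbb E[r_j\partial_j\Delta(X(s))]\big|\le CmM\Big\{\mathbb E|\Delta(X(s))|+\sum_{e=0,1}\mathbb E|\Delta(X^{j,e}(s))|\Big\},
$$

where $X^{j,e}$ is the path with $A_j$ replaced by $e$.

Given $V$, the map $A\mapsto X(s)$ has Jacobian at least $(b/2)^L/4$ and moves points by at most $L+1$ in $\ell^1$. So $X(s)$ has density at most $Cp$.

The same argument applies to the coordinates of $X^{j,e}(s)$ other than $j$. Its $j$th coordinate is independent of them and uniform on an interval of length at least $bs/(2m)$. So $X^{j,e}(s)$ has density at most $Cmp/s$.

By Cauchy–Schwarz, the term in braces is at most $C(m/s)^{1/2}\|\Delta\|_{L^2(p)}$. Sum over $j$ and integrate over $s$. ∎

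We also need the size of the net. The 1-Lipschitz curves are covered to accuracy $x$ by $e^{O(1/x)}$ sets. An exposure has the form $\sum_jk_ja_j$ with $|k_j|\le\beta^j$. Rounding its first $O(\log(1/x))$ coefficients gives $e^{O(\log^2(1/x))}$ sets. Thus

$$
\log(eJ)\le CW/\varepsilon . \tag{11}
$$

**Proof of Theorem 2(a).** Take $m=\max(L,2,|K|)$. Let $r$ be the Lagrange interpolant that equals $v$ on $K_1$ and zero on $K_2$. Lemma 2 gives stability for every $\varepsilon>0$, with fixed $W$ and $m$. By (11), Proposition 1 applies with $\varepsilon=C'\delta$ for a large constant $C'$. If this exceeds one, the trivial bound $\mathcal R\le1$ suffices. ∎

### C.2 Separating two intervals

The function $u$ is continuous on the closed unit disc and harmonic in the open disc off $K$. It equals zero on $K$ and one on the circle. So $1-u$ is superharmonic with zero boundary values. The Riesz decomposition theorem (Ransford, 1995) represents it as a Green potential:

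$$
1-u(x)=\int\log\Big|\frac{1-\rho x}{x-\rho}\Big|\,d\nu(\rho),
$$

where $\nu$ is a finite positive measure on $K$. By the minimum principle, $\nu$ charges both intervals.

For each integer $d$, choose finitely many points $\rho_i\in K$ so that $d^{-1}\sum_i\delta_{\rho_i}\to\nu$ weakly as $d\to\infty$. Put

$$
B_d(x)=\prod_i\frac{x-\rho_i}{1-\rho_ix},\qquad u_d=1+d^{-1}\log|B_d| .
$$

Then $u_d\to u$ uniformly on compact subsets of the closed disc that avoid $K$. The maximum principle on small neighborhoods of $K$ also gives $u_d\le u+o(1)$ uniformly on the whole disc.

For $x_0\in(-1,1)$, use the coordinate $y=(x-x_0)/(1-x_0x)$. A factor with a real zero becomes $(y-y_0)/(1-y_0y)$ with $y_0$ real. On $y=it$, its squared modulus is

$$
\frac{t^2+y_0^2}{1+t^2y_0^2}, \tag{12}
$$

which increases strictly in $|t|\le1$.

Let $\Gamma(x_0)$ be the positively oriented boundary of the half-disc $\{|y|\le R,\ \pm\operatorname{Re}y\ge0\}$ on the side of $K_1$, viewed in the $x$-plane. The radius $R<1$ will be taken close to one.

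Let $x_*$ attain $\omega$. By (12) and the potential representation, $u\ge\omega$ on the straight side of $\Gamma=\Gamma(x_*)$. For $R$ close to one, this also holds on the arc, and $\Gamma$ surrounds $K_1$ but not $K_2$. Following Walsh, define

$$
Q(x)=\frac1{2\pi i}\oint_\Gamma\Big\{1-\frac{B_d(x)}{B_d(\zeta)}\Big\}\frac{d\zeta}{\zeta-x}.
$$

This function is holomorphic near the closed disc, and by symmetry its Taylor coefficients are real. Off $\Gamma$,

$$
Q(x)-1\{x\text{ inside }\Gamma\}=-\frac{B_d(x)}{2\pi i}\oint_\Gamma\frac{d\zeta}{B_d(\zeta)(\zeta-x)} .
$$

We have $|B_d|\le e^{-d(1-o(1))}$ on $K$, $|B_d|=1$ on the circle, and $|B_d|\ge e^{-d(1-\omega+o(1))}$ on $\Gamma$. So for each small $\xi>0$ and all large $d$,

$$
\sup_K|Q-1_{K_1}|\le e^{-d(\omega-\xi)},\qquad\sup_{|x|=1}|Q|\le M:=e^{d(1-\omega+\xi)} .
$$

Let $r$ consist of the first $m$ Taylor coefficients of $Qv$. By Cauchy's estimate, the entries of this linear map are bounded by $M$. On $K$, $|v|\le1/(1-\beta)$, and the truncation error is at most $mM\beta^m/(1-\beta)$. Take $m$ to be a sufficiently large constant multiple of $d$.

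With $d=\lceil\log(1/x)\rceil$ and $x$ small, Lemma 2 gives stability with

$$
\varepsilon=x^{\omega-2\xi},\qquad W=x^{\omega-1-2\xi},\qquad m=O(\log(1/x)).
$$

Set $x=\delta^{1-\xi}$. Since $T\ge\delta^{-3}$, (11) verifies the condition on $T$ in Proposition 1 for small $\delta$. Then (5) gives $\mathcal R\le Cx^{\omega-2\xi}$. For $\delta$ bounded away from zero, use $\mathcal R\le1$. Renaming $\xi$ proves the upper bound in (b). ∎

**Proof of (6).** Enlarging $K$ to $(-1,\rho_-]\cup[\rho_+,1)$ decreases $u$. A disc automorphism takes this set to $(-1,-s]\cup[s,1)$, where $s=(\sqrt q-1)/(\sqrt q+1)$. Squaring maps its complement to the disc slit along $[s^2,1)$. There the classical harmonic measure of the circle, seen from zero, is $(4/\pi)\arctan s=(4/\pi)\arctan\sqrt q-1$. ∎

## Appendix D. Lower bound in Theorem 2

Fix $\xi>0$ with $\omega+3\xi<1$. We construct two exposures, one for each drug, whose difference is much smaller than their common size.

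**Step 1: fixed choices.** Put $\bar\beta=(1+\beta)/2$, and choose an integer $k$ with $\bar\beta^k\le e^{-3}$. Surround each $K_z$ by an ellipse $E_z$ with foci at its endpoints. Take the ellipses so thin that they bound disjoint regions in $|x|\le\bar\beta$ and Bernstein's inequality gives

$$
\sup_{E_z}|g|\le e^{\xi\deg(g)/k}\sup_{K_z}|g|
$$

for all polynomials $g$. Choose $R'\in(\bar\beta,1)$ with $u\ge1-\xi$ on $|x|=R'$.

Now fix $d$ so large that three conditions hold:

- $|u_d-u|\le\xi$ on these three curves;
- $u_d\le u+\xi$ throughout the disc;
- $B=B_d$ has zeros in both intervals.

Let $x_0$ maximize $|B|$ on the real segment between the closest pair of zeros lying in different intervals. On that segment $u\le\omega$, so $|B(x_0)|\le e^{d(\omega-1+\xi)}$. Constants below do not depend on the large integer $N$ or on the history $a$.

**Step 2: two exposures.** Define

$$
I_z(g)=\frac1{2\pi i}\oint_{E_z}g(x)B(x)^{-N}dx .
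$$

On $E_z$ we have $|B|^{-N}\le e^{Nd(1+\xi)}$. So on real polynomials of degree at most $kNd$, the functional $I_z$ is real and satisfies

$$
|I_z(g)|\le M_N\sup_{K_z}|g|,\qquad M_N=Ce^{Nd(1+2\xi)} .
$$

By the Hahn–Banach and Riesz representation theorems, $I_z/M_N$ is represented on those polynomials by a signed measure $\mu_z$ on $K_z$ of total variation at most one.

The Taylor coefficients of $c_a$ lie in $[-1,1]$. Its tail beyond degree $kNd$ is therefore $O(e^{-3Nd})$ on $|x|\le\bar\beta$. Hence

$$
\ell_{\mu_z}(a)=I_z(c_a)/M_N+O(e^{-3Nd}).
$$

The sum $I_1(c_a)+I_2(c_a)$ equals the corresponding integral over $|x|=R'$, which is $O(e^{2\xi Nd})$. Consequently,

$$
\sup_a|\ell_{\mu_1}(a)+\ell_{\mu_2}(a)|\le Ce^{-Nd}. \tag{13}
$$

**Step 3: their size.** Deform $E_1$ to $\Gamma(x_0)$, which encloses the same zeros of $B$. By (12), with $R$ close to one, $|B|$ has its unique minimum on this contour at $x_0$. Also $B'(x_0)=0$. On $y=it$, (12) then gives $\log\{B/B(x_0)\}=q_0t^2+O(t^3)$ with $q_0>0$.

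The functions $c_a$ are uniformly bounded and equicontinuous on the contour. Laplace's method gives, uniformly in $a$,

$$
I_1(c_a)=\gamma_N\{c_a(x_0)+o(1)\},\qquad\gamma_N\in\mathbb R,\quad|\gamma_N|\asymp N^{-1/2}|B(x_0)|^{-N}.
$$

Put $\sigma_N=|\gamma_N|/M_N$, so that

$$
\sigma_N\ge cN^{-1/2}e^{-Nd(\omega+3\xi)} . \tag{14}
$$

In particular $e^{-Nd}=o(\sigma_N)$. After changing the signs of the $\mu_z$ as needed, we have exposures $\ell_1,\ell_2$ with $\|\ell_1-\ell_2\|_\infty\le Ce^{-Nd}$ and $\ell_z(a)=\sigma_N\{c_a(x_0)+o(1)\}$ uniformly in $a$.

**Step 4: testing.** On the washout set, $c_a(x_0)\le\kappa:=b(1-x_0^L)+x_0^L<1$. Choose $\kappa<\kappa'<\kappa''<1$ and put

$$
\phi_z=(\ell_z-\kappa'\sigma_N)_+ .
$$

For large $N$, these functions belong to $\mathcal F_z$, including the washout restriction, and $\|\phi_1-\phi_2\|_\infty\le Ce^{-Nd}$.

With independent uniform doses, $P\{c_{H_t}(x_0)\ge\kappa''\}$ is bounded away from zero for all large $t$. Hence $\mathbb E\,T^{-1}\sum_t\phi_1(H_t)\ge c\sigma_N$ for $T\ge T_0$.

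Use $\phi_1,\phi_2$ in the two models of Appendix B. The Kullback–Leibler divergence of a Poisson law with mean $\mu'$ from one with mean $\mu$ is at most $(\mu'-\mu)^2/\mu$. So the divergence between the two laws of the recurrent-event data is at most

$$
nh\,\|\phi_1-\phi_2\|_\infty^2\le Cnh\,e^{-2Nd}.
$$

First-event data are a function of these data, so the same bound applies to them.

Take the smallest sufficiently large $N$ that makes this bound at most $1/4$. Then $e^{-Nd}\asymp(nh)^{-1/2}$. Pinsker's inequality, Le Cam's two-point bound, (9) and (14) give

$$
\mathcal R\ge c\sigma_N\ge c'(nh)^{-(\omega+4\xi)/2}.
$$

Renaming $\xi$ completes the proof. ∎
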